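# Oracle-Efficient Truthfulness: Multi-Parameter Auctions in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider pay-per-click auctions that learn which ad to show in which context, when each advertiser has several ads with separate private values. Earlier bandit mechanisms with low regret allow one private value per advertiser, or are only approximately truthful. We give an *exactly truthful, oracle-efficient* mechanism for the multi-parameter problem. It competes with any finite policy class $\Pi$, assumes no click model, and accesses $\Pi$ through cost-sensitive classification. With $K$ ads and $T$ rounds, its welfare regret is $\mathrm{poly}(K,\ln T)\sqrt{T\ln|\Pi|}$.

## 1 INTRODUCTION

A pay-per-click auction must learn click rates from users while eliciting values from advertisers. These tasks interfere: a bid changes what the auction explores, hence what it learns, hence all later allocations. When an advertiser has one ad, it suffices that her expected clicks increase with her bid. When she has several, her expected click vector must be a subgradient of a convex function of her bids. This requires identities between partial derivatives, and an arbitrarily small learning error can break them. Babaioff, Kleinberg and Slivkins (2013) introduced this multi-parameter problem and left sublinear regret open.

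We study the problem in *contextual* bandits, where the benchmark is the best policy in a class too large to enumerate. Our mechanism is truthful in expectation for every distribution of contexts and clicks. It makes polynomially many calls, in expectation, to a supervised learning oracle. For fixed $K$, its regret matches the optimal rate without incentives, up to powers of $\ln T$.

The mechanism samples *target click vectors* and hands each target to a learner that never sees the bids. A pessimistic estimate of the distance from a target to feasibility makes the sampling distribution log-concave. Reweighting the learners then brings the allocation close to a gradient, exploration rounds included. A rarely used audit cancels the remaining error exactly.

The appendix contains the proofs.

### 1.1 Related work

Bandit mechanisms originate with Babaioff et al. (2014) and Devanur and Kakade (2009), who proved $T^{2/3}$ lower bounds for deterministic truthful mechanisms. Randomization permits $\widetilde O(\sqrt T)$ regret for stochastic clicks (Babaioff et al., 2015), and a recent preprint (arXiv:2612.32604) treats adversarial clicks. Contextual versions include auctions with linear click rates (Abhishek et al., 2020) and procurement (Chen et al., 2026). All of this work concerns single-parameter agents.

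**Multi-parameter bandit mechanisms.** Babaioff et al. (2013) show that truthfulness for every click realization essentially forces the allocation to ignore the bids. They therefore ask for truthfulness in expectation over clicks, as we do. Their mechanism has no contexts, and improves on random allocation for a single agent whose ads differ enough in value per impression. Kandasamy et al. (2023) learn VCG mechanisms with asymptotic truthfulness, in a model where agents do not know their values.

**Techniques.** Our confidence bounds adapt the pseudo-loss of Wang, Krishnamurthy and Slivkins (2024). The exploration designs and their analysis by sparsification follow Dudík et al. (2011) and Agarwal et al. (2014). Agrawal et al. (2016) extend such designs to vector objectives. Huang and Kannan (2012) show that Gibbs allocations can be made truthful, and Dughmi et al. (2017) implement them from samples using rejection and Bernoulli factories. Babaioff et al. (2014) use a rare exploration branch to estimate payments. We use one to correct the allocation.

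## 2 PRELIMINARIES

**Contextual pay-per-click auctions.** There are $K\ge2$ ads, partitioned among the agents. Each ad has a value per click in $[0,1]$, known only to its owner. Utilities are additive and quasi-linear. The agents submit bids $b\in[0,1]^K$ once.

In each round $t\le T$, a context $x_t$ and a click vector $y_t\in\{0,1\}^K$ are drawn independently of the past from an unknown distribution. The mechanism sees $x_t$, shows at most one ad, and observes the click for that ad only. Payments are made at the end.

A randomized policy $p$ has click vector $c(p)$, where $c(p)_j=\mathbb E[p(j|x)\,y(j)]$. Given a finite class $\Pi$ of maps from contexts to ads, the regret under truthful bids is
$$T\max_{\pi\in\Pi}\langle b,c(\pi)\rangle-\mathbb E\langle b,\text{total clicks}\rangle .$$
We add the $K$ constant policies to $\Pi$, so the set $\Delta(\Pi)$ of mixtures contains the uniform policy $\mathrm{unif}$. The letter $Q$ always denotes a mixture. We write $\|\cdot\|$ for the $\ell_1$ norm and $\mathbf e_j$ for the coordinate vectors.

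A *cost-sensitive classification (CSC) oracle* is a fixed deterministic procedure that takes contexts with cost vectors and returns a policy of least total cost. We can evaluate the returned policies on any context. In running times we count arithmetic operations and do not track rounding.

**Truthfulness from potentials.** A mechanism is *stochastically truthful* if, for every distribution and all bids of the others, truthful bidding maximizes each agent's expected utility. Call an allocation rule a *gradient rule* if, for every distribution, its expected total click vector is the gradient of a convex function of $b$. Gradients of convex functions are cyclically monotone, so the following applies.

**Fact 1** (Babaioff et al., 2013, Theorem 3.1). *Given a gradient rule and $\kappa\in(0,1)$, there is a stochastically truthful mechanism that randomly rescales the bids, runs the rule once, and computes payments from the observed clicks. The bids are unchanged with probability at least $1-K\kappa$. A truthful agent never has negative realized utility.*

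**Naive solution: Gibbs weights.** If $c$ were known, drawing $\pi$ with probability proportional to $\exp(\langle b,c(\pi)\rangle/\sigma)$ would be a gradient rule. However, a CSC oracle does not sample from this distribution. Moreover, learning $c$ with low regret requires exploration that depends on the bids, and the clicks from that exploration also affect incentives.

**Known tool: pseudo-loss.** A *record* $(x,u,y)$ consists of a context, a *tag* $u$ drawn uniformly from the ads, and the click $y$ that ad $u$ would receive. For a batch $B$ of records and a policy $p$ of full support, define
$$c_B(Q)=\frac K{|B|}\sum_{(x,u,y)\in B}Q(u|x)\,y\,\mathbf e_u,\qquad \mathrm{PL}_B(Q;p)=\frac1{|B|}\sum_{(x,u,y)\in B}\frac{Q(u|x)}{p(u|x)} .$$
Averaged over the tags, $K\cdot\mathrm{PL}_B$ is the pseudo-loss of Wang et al. (2024). It controls the variance of importance weighting, is linear in $Q$, and can be computed without seeing clicks.

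## 3 TARGET SAMPLING

We first construct a *base rule* that is close to a gradient rule. Its parameters are
$$\Lambda=\lceil100K\ln T\rceil,\qquad R=3000\Lambda,\qquad L=\lceil\ln|\Pi|\rceil+3\Lambda,\qquad \delta=e^{-\Lambda/4}\le T^{-50},$$
$$s_k=4^kKRL,\qquad \varepsilon_k=2^{-k},\qquad \sigma_k=10^5\Lambda^2\varepsilon_k .$$
The rule runs in levels $\ell=0,\dots,J$. Level $0$ has $s_0$ rounds and level $\ell\ge1$ has $T_\ell=12000s_\ell$ rounds. We take $J$ as large as possible and add the leftover rounds to $T_J$, so that $T_\ell=O(s_\ell)$ for all $\ell\ge1$.

If level $1$ does not fit, or $T$ is below an absolute constant, playing $\mathrm{unif}$ already meets our guarantees. We exclude these cases. In particular, $2K,R,L\le T$ and $\varepsilon_J\ge T^{-1/2}$.

**Sharing a round.** We *serve* a list of policies $p_1,\dots,p_R$ with average $\bar p$ as follows. On context $x$, draw a tag $u$. Each $r$ independently *requests* the record with probability $\frac KRp_r(u|x)$. If there is a request, show $u$ and give the click to the requesters.

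This shows ad $j$ with some probability $q(j)\le\bar p(j|x)$. If there is no request, show an ad drawn in proportion to $\bar p(\cdot|x)-q$ and ignore its click. Overall, the ad shown has law $\bar p(\cdot|x)$.

**Definition 1.** A requester that uses policy $p$ on a batch $B$ of size $s_k$ forms an estimate and a *pessimistic distance*:
$$\hat c(Q)=\frac R{s_k}\sum_{\text{requested }(x,u,y)}\frac{Q(u|x)}{p(u|x)}\,y\,\mathbf e_u,$$
$$U(Q,z)=\|\hat c(Q)-z\|+\varepsilon_k\big(\mathrm{PL}_B(Q;p)+3\big).$$
Here $z$ ranges over the set of *targets* $Z=\{z\in\mathbb R_+^K:\|z\|\le K\}$.

**Surveys.** To *survey* $p$ at level $\ell$, serve $R$ copies of $p$ for $s_\ell$ rounds. Using the first copy's $U$, set $\hat f_{\ell+1}(z)=\min_QU(Q,z)$. Level $0$ is a survey of $\mathrm{unif}$.

**Trackers.** A tracker at level $\ell\ge1$ receives a target $z$ and does not receive the bids. Let $B^\circ$ be the survey batch of level $\ell-1$, and let $V_1=\Delta(\Pi)$. For $k=1,\dots,\ell$, the tracker does the following.

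1. Choose $Q_k\in V_k$ so that $p_k=(1-\varepsilon_k)Q_k+\varepsilon_k\mathrm{unif}$ satisfies
$$\mathrm{PL}_{B^\circ}(Q;p_k)\le4\quad\text{for all }Q\in V_k. \tag{1}$$
Appendix A.8 gives a deterministic procedure for this. If $V_k$ is empty, take $Q_k=\mathrm{unif}$.
2. Request with $p_k$ on a new batch of size $s_k$, obtaining $U_k$.
3. Set $V_{k+1}=\{Q:U_k(Q,z)\le\sigma_\ell+154\varepsilon_k\}$.

The tracker then sets
$$P=\frac{\sum_ks_kp_k}{\sum_ks_k},\qquad \rho=\min_QU_\ell(Q,z).$$
Finally, it requests with $P$ on a new *evaluation batch* of size $s_\ell$ and sets $Y=\hat c(P)$. Note that $\|Y\|\le R$.

**One level.** At level $\ell\ge1$, with $\sigma=\sigma_\ell$, the base rule proceeds as follows.

1. Draw $z_1,\dots,z_R$ independently, each within total variation $\delta$ of the density on $Z$ proportional to
$$\exp\big((\langle b,z\rangle-\Lambda\hat f_\ell(z))/\sigma\big). \tag{2}$$
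2. Run their trackers on the same rounds, by serving the list of their current policies. Call the outputs $(P_r,\rho_r,Y_r)$.
3. Survey $\bar P=\frac1R\sum_rP_r$.
4. Compute
$$\chi_r=\frac{\langle b,Y_r-z_r\rangle-\Lambda(\rho_r-\hat f_\ell(z_r))}\sigma,\qquad a_r=\exp\big(\mathrm{clip}_{[-4,4]}(\chi_r)-4\big).$$
Consider a *scan* that starts at a uniform index, visits all indices cyclically, and accepts $r$ with probability $a_r$. It selects the first accepted index, or its starting index if none is accepted. Let $\theta_r$ be the probability that it selects $r$.
5. Let $n_\ell\le4s_\ell$ be the number of rounds in steps 2 and 3. For the rest of the level, play $P_r$ with probability $(T_\ell\theta_r-n_\ell/R)/(T_\ell-n_\ell)$ and ignore all feedback.

These probabilities are nonnegative because $\theta_r\ge e^{-8}/R$. The policies played in steps 2 and 3 average to $\bar P$. Hence the policies played in the whole level average to
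$$P^\ell=\sum_r\theta_rP_r .$$

**Remark 1.** Linearity of the pseudo-loss is used three times. It extends confidence bounds from $\Pi$ to all mixtures. It makes $\hat f_\ell$ convex, so that (2) is log-concave. It also makes $\hat f_\ell(z)$ the value of a linear program that we can solve with the oracle.

### 3.1 Target sampling is nearly a gradient

Let $n-1=s_0+\sum_{\ell\ge1}n_\ell$ be the number of served rounds, so $n\le T/2$. The policies of the base rule are determined by the bids, its coins and the records of these rounds.

We can therefore *simulate* the rule on any multiset $S$ of $n$ records. Order $S$ uniformly at random, supply the first $n-1$ records, and hold out the last record $\zeta$. Define the held-out and in-sample click vectors
$$A_S(b)=\mathbb E\sum_{\ell\ge1}T_\ell\,c_{\{\zeta\}}(P^\ell),\qquad I_S(b)=\mathbb E\sum_{\ell\ge1}T_\ell\sum_r\theta_rY_r .$$
The expectations are over the order and the coins, and $\theta_r,Y_r$ are those of level $\ell$. For i.i.d. records, $\mathbb E_SA_S(b)$ is exactly the expected click vector of the base rule after level $0$.

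Let $m_j(S)$ be the fraction of records in $S$ with tag $j$ and a click. The next lemmas hold for *every* $S$, including datasets that are unlikely under the true distribution. Exact truthfulness depends on this.

**Lemma 1.** *For every $S$ there is a smooth convex function $F_S$ such that*
$$\|I_S(b)-\nabla F_S(b)\|_\infty=O(T^{-46})\quad\text{for all }b\in[0,1]^K.$$
*Its second derivatives are $O(T^2)$, and it does not depend on $b_j$ if $m_j(S)=0$.*

**Lemma 2.** *For all $S,b,j$, we have $|I_S(b)_j-A_S(b)_j|\le O(\sqrt T)\,m_j(S)$.*

## 4 EXACT TRUTHFULNESS

We may be unable to compute $F_S$. We replace it by a potential whose gradient can be estimated by simulation.

**Lemma 3.** *There is $\Gamma=C\sqrt T$, with $C$ an absolute constant, for which the following holds. For every $S$ there is a differentiable convex function $\Phi_S$ such that*
$$\partial_j\Phi_S(b)=A_S(b)_j+m_j(S)\,w_j(S,b),\qquad |w_j(S,b)|\le\Gamma. \tag{3}$$
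*If $m_j(S)>0$, three simulations give an unbiased estimate of $w_j(S,b)$ with magnitude at most $T^9$.*

**Definition 2.** Let $T'=T-n+1$ and $\alpha=8\Gamma/(T'+8\Gamma)$. The *audited rule* runs the base rule with probability $1-\alpha$. Otherwise it runs the following audit.

For $n-1$ rounds, show uniformly random ads and collect the records $S^-$. In each remaining round, observe $x$, draw an ad $j$ uniformly, and show it with probability
$$\frac12+\frac{w_j\big(S^-\cup\{(x,j,1)\},\,b\big)}{8\Gamma}. \tag{4}$$
With the remaining probability, show nothing.

**Proposition 1.** *The audited rule is a gradient rule.*

### 4.1 Oracle-efficient implementation

**Proposition 2.** *The audited rule can be implemented with an expected number of CSC calls and arithmetic operations that is polynomial in $K$, $T$ and $\ln|\Pi|$. In particular, the coin in (4) can be sampled exactly.*

### 4.2 Performance guarantees

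**Theorem 1.** *For all $K,T\ge2$ and every finite policy class $\Pi$, there is a multi-parameter mechanism with the following properties.*

1. *It is stochastically truthful, and a truthful agent never has negative realized utility.*
2. *It uses $\mathrm{poly}(K,T,\ln|\Pi|)$ CSC calls and arithmetic operations in expectation.*
3. *For every distribution and all values, its regret is*
$$O\Big(K^4(\ln T)^{7/2}\sqrt{T\,(\ln|\Pi|+K\ln T)}\Big).$$

Even without incentives and with two ads, regret of order $\min\{T,\sqrt{T\ln|\Pi|}\}$ is unavoidable in the worst case (Agarwal et al., 2012).

## 5 DISCUSSION

Exact multi-parameter truthfulness is compatible with square-root regret, arbitrary finite policy classes and oracle efficiency. Two features of the construction make this possible. The bids reach the trackers only through $K$-dimensional targets. Also, the remaining error is small on every dataset, so a rare branch can cancel it.

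**Limitations.** We do not attain the $\sqrt K$ dependence that is possible without incentives. The constants and the degree of the running time are large. The audit, which occurs with probability $O(T^{-1/2})$, sometimes leaves the slot empty. Payments inherit the occasional large rebates of the transformation in Fact 1. Values do not depend on the context, and bids are submitted once.

## APPENDIX

## A Theoretical analysis

We use four published results.

- **Sampling without replacement** (Hoeffding, 1963, Theorem 4). The moment generating function of a sum drawn without replacement is at most that of the sum drawn with replacement.
- **Linear programming** (Grötschel et al., 1988, Chapter 6). Given a linear optimization oracle for a 0/1 polytope, one can solve linear programs over it, with additional explicit variables and constraints, in oracle-polynomial time. One can also write the solution as a convex combination of vertices.
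- **Log-concave sampling** (a special case of Lovász and Vempala, 2006). If $\varphi$ is convex and $M$-Lipschitz on $Z$, one can sample within total variation $\delta$ of the density proportional to $e^{-\varphi}$. This takes $\mathrm{poly}(K,M,\ln(1/\delta))$ operations and evaluations of $\varphi$.
- **Linear Bernoulli factory** (Huber, 2016). Given $C>1$, $\gamma>0$ and a coin of unknown bias $q$ with $Cq\le1-\gamma$, one can sample a coin of bias exactly $Cq$ with $O(C/\gamma)$ expected flips.

In A.1–A.6, we fix an arbitrary multiset $S$ and study the simulation. Each batch occupies a fixed set of positions in the order. Write
$$f(z)=\min_Q\|c_S(Q)-z\|,\qquad \mathrm{OPT}=\max_Q\langle b,c_S(Q)\rangle,\qquad g(z)=\mathrm{OPT}-\langle b,z\rangle .$$
Every $c_S(Q)$ lies in $Z$, the function $f$ is convex, and $g\ge-f$.

### A.1 Confidence bounds

Call an order *typical* if the following hold for all $k\le J$.

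- **(T1)** For every batch $B$ of size $s_k$ and every $Q$, we have $\|c_B(Q)-c_S(Q)\|\le2\varepsilon_k$.
- **(T2)** For all batches $B,B'$ of size at least $s_k/4$, all $Q$, and all $p=(1-\varepsilon_k)Q_0+\varepsilon_k\mathrm{unif}$ with $Q_0\in\Delta(\Pi)$,
$$\mathrm{PL}_{B'}(Q;p)\le16\,\mathrm{PL}_B(Q;p)+10 .$$

**Lemma 4.** *The order is typical with probability at least $1-\delta$.*

*Proof.* Write $\varepsilon=\varepsilon_k$. For (T1), fix $\pi\in\Pi$ and $v\in\{\pm1\}^K$. Then $\langle v,c_B(\pi)\rangle$ averages terms in $[-K,K]$. It exceeds its mean by $2\varepsilon$ with probability at most $\exp(-2s_k\varepsilon^2/K^2)\le e^{-L}$. A union bound and convexity give (T1), with failure probability at most $2^KTe^{-3\Lambda}$.

For (T2), let $M=\lceil8K\ln(4T)/\varepsilon\rceil$. Form $p'$ from $p$ by replacing $Q_0$ with the average of $M$ independent draws from $Q_0$. At each record, $p'(u|x)$ averages $M$ variables in $[0,1]$ with mean $p(u|x)\ge\varepsilon/K$. By Chernoff bounds, some choice of the draws gives $p/2\le p'\le2p$ at all $n$ records. There are at most $|\Pi|^M$ possible policies $p'$.

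For a sample of size $s$ from a population in $[0,1]$ with mean $\mu$, the sum $X$ satisfies each of $X\le2s\mu+t$ and $s\mu\le2X+2t$ with probability at least $1-e^{-t}$. Apply this to $(\varepsilon/K)\,\pi(u|x)/p'(u|x)$ with $t=(M+1)L$. For $s\ge s_k/4$,
$$\frac{Kt}{\varepsilon s}\le\frac{4\varepsilon(M+1)}R\le1 .$$
Except with probability $2T^2e^{-3\Lambda}$, for all $k,B,B',\pi,p'$ we therefore have
$$\mathrm{PL}_{B'}(\pi;p')\le2\,\mathrm{PL}_S(\pi;p')+1\le4\,\mathrm{PL}_B(\pi;p')+5 .$$
Linearity in $\pi$ and $p/2\le p'\le2p$ give (T2). ∎

**Lemma 5.** *Fix a typical order. Suppose a requester uses a policy $p\ge\varepsilon_k/K$ on a batch $B$ of size $s_k$. With probability at least $1-e^{-2\Lambda}/T$ over its coins, for all $Q$,*
$$\|\hat c(Q)-c_S(Q)\|\le\varepsilon_k\big(\mathrm{PL}_B(Q;p)+3\big). \tag{5}$$
*On this event, for all $Q$ and $z$,*
$$0\le U(Q,z)-\|c_S(Q)-z\|\le2\varepsilon_k\big(\mathrm{PL}_B(Q;p)+3\big). \tag{6}$$

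*Proof.* Fix $\pi$ and $v\in\{\pm1\}^K$. For each record $i\in B$, let
$$W_i=\frac{\varepsilon_k}K\,\mathbf 1\{i\text{ requested}\}\,\frac{\pi(u_i|x_i)}{p(u_i|x_i)}\,y_iv_{u_i}\in[-1,1].$$
These variables are independent, and
$$\langle v,\hat c(\pi)-c_B(\pi)\rangle=\frac{\varepsilon_k}L\sum_i(W_i-\mathbb EW_i),\qquad \sum_i\mathbb EW_i^2\le L\cdot\mathrm{PL}_B(\pi;p).$$
Since $\mathbb Ee^{W_i}\le\exp(\mathbb EW_i+\mathbb EW_i^2)$, the inner product exceeds $\varepsilon_k(\mathrm{PL}_B(\pi;p)+1)$ with probability at most $e^{-L}$. Take a union bound over $\pi,v$ and add (T1). This proves (5) on $\Pi$. Its left side is convex in $Q$ and its right side is affine, so it holds on $\Delta(\Pi)$. The triangle inequality gives (6). ∎

### A.2 Trackers

Call a tracker *clean* if (5) holds on all its batches. Given a typical order and any target, this has probability at least $1-e^{-2\Lambda}$.

**Lemma 6.** *Fix a typical order and a clean tracker at level $\ell$ with target $z$. Write $\sigma=\sigma_\ell$. Then $\rho\ge f(z)$ and $\|Y-c_S(P)\|\le\sigma$. If $f(z)\le\sigma$, then also:*

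1. *$\rho\le f(z)+\sigma/\Lambda$.*
2. *$\|c_S(P)-z\|\le2\sigma$, and hence $\|Y-z\|\le3\sigma$.*
3. *On the survey batch $B$ of level $\ell$, we have $\mathrm{PL}_B(Q;P)\le100$ whenever $\|c_S(Q)-z\|\le\sigma$.*

*Proof.* The first two claims follow from (6), (5) and $\mathrm{PL}(P;P)=1$.

Suppose $\|c_S(Q)-z\|\le\sigma$. If $Q\in V_k$, then (1) and (T2) give $\mathrm{PL}(Q;p_k)\le74$ on every batch of size at least $s_k/4$. By (6),
$$U_k(Q,z)\le\|c_S(Q)-z\|+154\varepsilon_k,$$
so $Q\in V_{k+1}$. By induction, these bounds hold for all $k\le\ell$, and no $V_k$ is empty. Taking $Q$ to attain $f(z)$ proves item 1. Item 3 follows from $P\ge\frac34p_\ell$.

For $k\ge2$, membership $Q_k\in V_k$ and (6) give $\|c_S(Q_k)-z\|\le\sigma+308\varepsilon_k$. For $k=1$, this distance is at most $2K=4K\varepsilon_1$. Mixing in $\mathrm{unif}$ adds at most $2K\varepsilon_k$. Since $\sum_ks_k\varepsilon_k\le2\varepsilon_\ell\sum_ks_k$,
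$$\|c_S(P)-z\|\le\sigma+(616+12K)\varepsilon_\ell\le2\sigma.\qquad∎$$

### A.3 One level

Fix a typical order and a level $\ell\ge1$, and write $\sigma=\sigma_\ell$. Define
$$H=\frac{g+\Lambda f}\sigma,\qquad \hat H=\frac{g+\Lambda\hat f_\ell}\sigma,\qquad G=G_\ell=\{z\in Z:H(z)\le\Lambda/2\}.$$
The function $H$ is convex and nonnegative. On $G$ we have $f\le\sigma$ and $g\le\sigma\Lambda/2$. The density (2) is proportional to $e^{-\hat H}$.

Integrals over $Z$ use the uniform probability measure. Shrink $Z$ by the factor $T^{-2}$ towards a point $c_S(Q)$ that attains $\mathrm{OPT}$. The image lies within distance $2K/T^2\le\sigma/\Lambda$ of that point, so $H\le2$ on it. Therefore
$$\int_Ge^{-H}\ge e^{-2}T^{-2K},\qquad \int_{Z\setminus G}e^{-H}\le e^{-\Lambda/2}\le\delta T^{-2K}. \tag{7}$$

Call $\hat f_\ell$ *accurate* if $\hat f_\ell\ge f$ on $Z$ and $\hat f_\ell\le f+\sigma_\ell/\Lambda$ on $G_\ell$. In that case $\hat H\ge H$ everywhere and $\hat H\le H+1$ on $G$. Since $\mathrm{PL}(Q;\mathrm{unif})\le K$, Lemma 5 shows that $\hat f_1$ is accurate with probability at least $1-\delta$.

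In the next two lemmas, we condition on the history before level $\ell$. We assume that $\hat f_\ell$ is accurate and that the targets are drawn exactly from (2).

**Lemma 7.** *With probability $1-O(R\delta)$, all targets lie in $G$, all trackers are clean, and $\hat f_{\ell+1}$ is accurate.*

*Proof.* By (7) and accuracy, each target lies outside $G$ with probability $O(\delta)$. Lemma 5 handles the trackers and gives (6) for the survey. It remains to prove the upper bound on $\hat f_{\ell+1}$.

Let $\mathcal N$ be a maximal $\sigma$-separated subset of $G$. Then $|\mathcal N|\le(1+2K/\sigma)^K\le T^{2K}$. Put $\lambda=1/\Lambda$. For $q\in\mathcal N$, let $G^q=(1-\lambda)G+\lambda q\subseteq G$. Convexity gives $H((1-\lambda)z+\lambda q)\le H(z)+1/2$. Hence a target lands in $G^q$ with probability at least
$$\frac{e^{-3/2}(1-\lambda)^K\int_Ge^{-H}}{\int_Ze^{-H}}\ge\frac1{30}.$$
By a Chernoff bound, every $G^q$ contains at least $R/60$ targets, except with probability $T^{2K}e^{-R/240}\le\delta$. Assume all these events hold.

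Take $z\in G_{\ell+1}$ and let $Q$ attain $f(z)$. Then
$$g(c_S(Q))\le g(z)+f(z)\le\sigma_{\ell+1}\Lambda/2,$$
so $c_S(Q)\in G$. Choose $q\in\mathcal N$ within $\sigma$ of $c_S(Q)$.

Consider a target $z_r=(1-\lambda)z'+\lambda q$ with $z'\in G$, and let $Q'$ attain $f(z')$. The vector $c_S((1-\lambda)Q'+\lambda Q)$ is within $\sigma$ of $z_r$. Lemma 6, together with linearity and nonnegativity of $\mathrm{PL}$, gives $\mathrm{PL}_B(Q;P_r)\le100\Lambda$ on the survey batch $B$.

At least $R/60$ indices $r$ have this property. By convexity of $t\mapsto1/t$, the function $1/\bar P$ is at most $60$ times the average of $1/P_r$ over them. Thus $\mathrm{PL}_B(Q;\bar P)\le6000\Lambda$, and (6) gives
$$\hat f_{\ell+1}(z)\le f(z)+2\varepsilon_\ell(6000\Lambda+3)\le f(z)+\sigma_{\ell+1}/\Lambda.\qquad∎$$

A *candidate* $\omega$ is a target together with its tracker's request coins, represented as uniform random variables. Let $\mu$ be the law of a candidate with a uniform target. For a fixed order, $Y(\omega)$ and $\rho(\omega)$ depend neither on the bids nor on any other coins. Define the Gibbs law
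$$\nu_b(d\omega)\propto\Psi(\omega)\,\mu(d\omega),\qquad \Psi=\exp\big((\langle b,Y\rangle-\mathrm{OPT}-\Lambda\rho)/\sigma\big).$$

**Lemma 8.** *The law of the candidate selected by the scan is within total variation $O(\delta)$ of $\nu_b$.*

*Proof.* The candidates are i.i.d., and the scan accepts none with probability at most $(1-e^{-8})^R\le\delta$. Given that it accepts one, the selected candidate has law $\nu'\propto a\,e^{-\hat H}\mu$.

Call a candidate *good* if its target is in $G$ and its tracker is clean. For good candidates, Lemma 6 and accuracy give $|\chi|\le4$. No clipping occurs, so
$$\Psi=e^{\chi}e^{-\hat H}=e^4a\,e^{-\hat H}.$$
Thus $\nu'$ and $\nu_b$ agree when conditioned on the good set. It suffices to show that each gives mass $O(\delta)$ to its complement. For $\nu'$, this holds because $a\ge e^{-8}$ and a proposed candidate is good with probability $1-O(\delta)$.

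For $\nu_b$, the integral of $\Psi$ over the good set is $\Omega(T^{-2K})$ by (7). The other candidates fall into three cases.

- *Clean, $z\notin G$ and $f(z)\le\sigma$.* Lemma 6 gives $\Psi\le e^{3-H(z)}\le e^{3-\Lambda/2}$.
- *Clean and $f(z)>\sigma$.* Here $\langle b,Y\rangle\le\mathrm{OPT}+\sigma$ and $\rho>\sigma$, so $\Psi\le e^{1-\Lambda}$.
- *Not clean.* Let $\eta=R/(s_\ell\sigma)\le1/2$, and let $B$ be the evaluation batch. Given $P$, the variable $2\langle b,Y\rangle/\sigma$ is a sum of independent terms in $[0,2\eta]$, with mean $2\langle b,c_B(P)\rangle/\sigma$. Use $\rho\ge0$, the bound $e^t\le1+(1+2\eta)t$ on $[0,2\eta]$, and $\langle b,c_B(P)\rangle\le\min\{K,\mathrm{OPT}+2\varepsilon_\ell\}$. These give
$$\int\Psi^2d\mu\le\exp\Big(\frac{4\varepsilon_\ell}\sigma+\frac{4\eta K}\sigma\Big)=O(1),$$
since $\eta K/\sigma=\varepsilon_\ell^2/(L\sigma^2)$. By Cauchy–Schwarz, this case contributes $O(e^{-\Lambda})$.

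The total over the three cases is $O(e^{-\Lambda/2})=O(\delta T^{-2K})$, as required. ∎

### A.4 Proof of Lemma 1

The functions $Y$ and $\rho$, and hence $\nu_b$, are defined for every order. Set
$$F_S(b)=\mathbb E_{\text{order}}\sum_{\ell=1}^JT_\ell\,\sigma_\ell\ln\int\exp\big((\langle b,Y\rangle-\Lambda\rho)/\sigma_\ell\big)\,d\mu .$$
Each summand is a multiple of a log-partition function in $b$. It is convex, with gradient $T_\ell\,\mathbb E_{\nu_b}Y$ and Hessian $T_\ell\,\mathrm{Cov}_{\nu_b}(Y)/\sigma_\ell$. Since $\|Y\|\le R$ and $R^2/\sigma_\ell=O(\sqrt T)$, the second derivatives of $F_S$ are $O(T^2)$. If $m_j(S)=0$, then $Y_j\equiv0$, so $F_S$ does not depend on $b_j$.

Replacing all draws from (2) by exact draws changes the law of the simulation by at most $JR\delta$ in total variation. By Lemmas 4 and 7, the order is typical and $\hat f_\ell$ is accurate with probability $1-O(JR\delta)$. In that case Lemma 8 applies. Since $\sum_r\theta_rY_r$ is the conditional mean of the selected candidate's $Y$,
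$$\|I_S(b)-\nabla F_S(b)\|_\infty=O(TR\cdot JR\delta)=O(T^{-46}).\qquad∎$$

### A.5 Proof of Lemma 2

Fix a level $\ell$. Give the held-out record, at position $n$, its own request coins for the policies $P_r$. For $i$ in the evaluation batch, or $i=n$, let
$$X_{r,i}=R\cdot\mathbf 1\{r\text{ requests }i,\ u_i=j,\ y_i=1\}.$$
Then $(Y_r)_j$ is the average of $X_{r,i}$ over the evaluation batch. Also,
$$\mathbb E\,c_{\{\zeta\}}(P^\ell)_j=\mathbb E\sum_r\theta_rX_{r,n}.$$

Swap an evaluation record $i$ and its coins with record $n$ and its coins. This preserves the joint law, and it leaves $\hat f_\ell,z_r,P_r,\rho_r$ unchanged. If $\theta'$ denotes the weights after the swap, then
$$\mathbb E\sum_r\theta_rX_{r,i}=\mathbb E\sum_r\theta'_rX_{r,n}.$$

The swap changes each $\chi_r$, and hence each $a_r$, by at most $\eta=R/(s_\ell\sigma_\ell)$. Couple the two scans. At each step they disagree with probability at most $\eta$, and both continue with probability at most $1-e^{-8}$. So $\theta$ and $\theta'$ are within total variation $e^8\eta$.

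Since $0\le X_{r,n}\le R\cdot\mathbf 1\{u_n=j,\ y_n=1\}$, level $\ell$ contributes at most $T_\ell e^8\eta R\,m_j(S)$ to the difference. Finally, $T_\ell\eta R=O(R^2/\sigma_\ell)=O(2^\ell)$ and $2^J\le\sqrt T$. ∎

### A.6 Proof of Lemma 3

Define $\widetilde F(b)=\int_0^1\langle I_S(tb),b\rangle\,dt$. By Lemma 1, the error $D=\widetilde F-F_S+F_S(0)$ satisfies $\sup|D|=O(T^{-45})$ on $[0,1]^K$.

Let $h=T^{-5}$. Let $b^\circ$ be $b$ with the coordinates having $m_j(S)=0$ set to zero. For bounded measurable $\varphi$ on $[0,1]^K$, put
$$(\mathcal M\varphi)(b)=\frac{\mathbb E\,\varphi\big((1-2h)b^\circ+\xi+\xi'\big)}{1-2h},$$
where $\xi,\xi'$ are independent and uniform on $[0,h]^K$.

Averaging over $\xi'$ makes a bounded function Lipschitz, and averaging over $\xi$ then makes it continuously differentiable. If $m_j(S)>0$,
$$\partial_j\mathcal M\varphi(b)=h^{-1}\,\mathbb E[\varphi(v^+)-\varphi(v^-)], \tag{8}$$
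where $v^+$ and $v^-$ are the random argument above with $\xi_j$ set to $h$ and $0$, respectively. This derivative is bounded by $2\sup|\varphi|/h$. Because of the average over $\xi'$, it is Lipschitz in each coordinate with constant $4\sup|\varphi|/h^2$. Thus $\nabla\mathcal MD$ has entries $O(T^{-40})$ and Euclidean Lipschitz constant $O(T^{-34})\le T^{-2}$.

Define
$$\Phi_S(b)=\mathcal M\widetilde F(b)+\tfrac12T^{-2}\|b^\circ\|_2^2 .$$
Up to a constant, this is the sum of $\mathcal MF_S$ and $\mathcal MD+\frac12T^{-2}\|b^\circ\|_2^2$. Both are convex functions of $b^\circ$, so $\Phi_S$ is convex.

If $m_j(S)=0$, then $\partial_j\Phi_S=A_S(b)_j=0$, and we set $w_j=0$. Otherwise $m_j(S)\ge1/T$. The random argument in $\mathcal M$ is within $2h$ of $b^\circ$ in each coordinate, and $\nabla F_S(b^\circ)=\nabla F_S(b)$. By Lemma 1,
$$|\partial_j\Phi_S(b)-I_S(b)_j|=O(KT^2h+T^{-2})=O(T^{-2})\le m_j(S).$$
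Together with Lemma 2, this proves (3).

To estimate $w_j$, draw $t,\xi,\xi'$ and simulate the base rule at the bids $tv^+$, $tv^-$ and $b$. By (8), the first two runs give an unbiased estimate of $\partial_j\mathcal M\widetilde F(b)$. The third gives an unbiased estimate of $A_S(b)_j$. The resulting estimate of $w_j$ has magnitude at most $T(TR/h+1+TK)\le T^9$. ∎

### A.7 Proof of Proposition 1

Let $S$ consist of $n$ i.i.d. records, and put $\Phi=\mathbb E_S\Phi_S$. This function is convex. The gradients of $\Phi_S$ are uniformly bounded, so $\nabla\Phi=\mathbb E_S\nabla\Phi_S$.

Consider one of the last $T'$ rounds of the audit. Its context, the drawn ad and that ad's potential click form a new independent record. Ad $j$ can receive a click only if this record is $(x,j,1)$, which is the record used in (4). Its expected number of clicks in this round is therefore
$$\mathbb E\Big[\mathbf 1\{u_n=j,\ y_n=1\}\Big(\frac12+\frac{w_j(S,b)}{8\Gamma}\Big)\Big]=\frac{\mathbb E\,m_j(S)}2+\frac{\mathbb E[m_j(S)\,w_j(S,b)]}{8\Gamma}.$$
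The equality holds because $w_j$ does not depend on the order of the records.

Level $0$ and the first $n-1$ audit rounds do not depend on the bids. Also, $\alpha T'/(8\Gamma)=1-\alpha$. Up to a term independent of $b$, the expected total number of clicks on ad $j$ is thus
$$(1-\alpha)\,\mathbb E\big[A_S(b)_j+m_j(S)\,w_j(S,b)\big]=(1-\alpha)\,\partial_j\Phi(b).$$
A constant vector is the gradient of a linear function, so the audited rule is a gradient rule. ∎

### A.8 Proof of Proposition 2

**Linear programs.** On any set of records, the vectors $(Q(u_i|x_i))_i$ form a 0/1 polytope. One CSC call optimizes a linear function over it, and one call recovers a policy for a given vertex. The function $U(Q,z)$ is an $\ell_1$ norm of an affine function plus an affine function. Hence computing $\hat f_\ell(z)$, computing $\rho$, and optimizing a linear function over $V_k$ are linear programs over this polytope, with $K$ auxiliary variables.

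**Designs.** Write $p_Q=(1-\varepsilon_k)Q+\varepsilon_k\mathrm{unif}$. Run Frank–Wolfe over $V_k$ on the convex function
$$Q\mapsto-\frac1{|B^\circ|}\sum_{B^\circ}\ln p_Q(u|x).$$
Its curvature constant is at most $K^2/\varepsilon_k^2$. So within $O(K^2/\varepsilon_k^2)$ iterations, some iterate $Q_k$ has duality gap at most $1$ (Jaggi, 2013, Theorem 2). This means that for every $Q\in V_k$,
$$(1-\varepsilon_k)\,\mathrm{PL}_{B^\circ}(Q;p_k)\le(1-\varepsilon_k)\,\mathrm{PL}_{B^\circ}(Q_k;p_k)+1\le2 .$$
Since $\varepsilon_k\le1/2$, this gives (1).

**Targets.** The function $U$ is jointly convex and $1$-Lipschitz in $z$. Thus $\hat f_\ell$ is convex and $1$-Lipschitz, and log-concave sampling applies to (2). It follows that one run of the base rule has polynomial cost.

**The audit coin.** Put $\beta=\Gamma/T^9\le1/8$ and $\tau=w_j/T^9\in[-\beta,\beta]$. The estimate in Lemma 3 gives a coin of bias $(1-\tau)/2$.

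Apply the linear factory with factor $2/(1+4\beta)$. The resulting bias is $(1-\tau)/(1+4\beta)\le1-2\beta$, and its complement has bias $(4\beta+\tau)/(1+4\beta)$. Apply the factory to the complement with factor $(1+4\beta)/(8\beta)$. The final bias is
$$\frac12+\frac\tau{8\beta}=\frac12+\frac{w_j}{8\Gamma}\le\frac58,$$
which is (4). The bounds required by both factories hold for every dataset, by Lemma 3. The expected number of simulations is $O(\beta^{-2})$, and simulations use no auction rounds. ∎

### A.9 Proof of Theorem 1

Apply Fact 1 to the audited rule with $\kappa=T^{-1/2}$. Propositions 1 and 2 give items 1 and 2. Rescaling the bids adds at most $K\sqrt T$ to the regret, and the audit adds at most $\alpha T=O(\sqrt T)$.

It remains to bound the regret of the base rule. Let $S$ consist of the records of its served rounds and one more independent record. Given the multiset $S$, the order is uniform, so the analysis of the simulation applies.

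By Lemmas 4 and 7, with probability $1-O(JR\delta)$ the order is typical, all trackers are clean, and all level-$\ell$ targets lie in $G_\ell$ for every $\ell$. Lemma 6 then gives
$$g(c_S(P^\ell))\le\sigma_\ell\Lambda/2+2\sigma_\ell\le\sigma_\ell\Lambda .$$
The failure event contributes $O(1)$ to the regret.

Since $n\ge s_J$ and $R\ge K$, Hoeffding's maximal inequality gives
$$\mathbb E\max_{\pi\in\Pi}|\langle b,c(\pi)-c_S(\pi)\rangle|\le K\sqrt{\frac{\ln(2|\Pi|)}{2n}}\le\varepsilon_J .$$
The expected click vector of level $\ell$ is $T_\ell\,\mathbb E\,c(P^\ell)$. Using $4^JKRL\le T$, the regret of the base rule is at most
$$s_0+\sum_{\ell=1}^JT_\ell(\sigma_\ell\Lambda+2\varepsilon_J)+O(1)=O\big(\Lambda^3\,2^JKRL\big)=O\big(\Lambda^3\sqrt{KRL\,T}\big).$$
Substituting $\Lambda,R=O(K\ln T)$ and $L=O(\ln|\Pi|+K\ln T)$ proves item 3. ∎
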